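# Optimal Rates with Convergent Iterates: the Exact Price in Stochastic Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order methods for convex learning problems come with two classical guarantees: a worst-case optimal rate for the objective, and convergence of the iterates to a single minimizer. With noisy gradients or nonsmooth objectives, the standard proofs of convergence need square-summable stepsizes, which cost more than a factor $\sqrt{\log n}$ in the rate. We determine how much has to be lost. We first prove that a method with worst-case expected error $o(\sqrt{\log\log n/n})$ almost surely fails to converge, under Gaussian noise, on every problem with a bounded domain and more than one minimizer. We then construct methods for composite problems with $\nu$-Hölder gradients and noise level $\sigma$ that attain the rate $\mathcal O(n^{-(1+3\nu)/2}+\sigma\sqrt{\log\log n/n})$. Their outputs converge almost surely and in norm, in any separable Hilbert space. For $\nu>0$, the whole sequence of query points can be made to converge as well. The methods use neither function values nor the Hölder parameters. Convergence is therefore free with exact gradients, and costs exactly a factor of order $\sqrt{\log\log n}$ on the noise term.

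## 1 Introduction

The stochastic gradient method $x^{n+1}=x^n-\gamma_n g^n$ is supported by two theories. Stochastic approximation shows that, for a convex objective, the iterates converge almost surely to a minimizer when

$$
\sum_n\gamma_n=+\infty\qquad\text{and}\qquad\sum_n\gamma_n^2<+\infty .
$$

Complexity theory shows that the best worst-case error after $n$ gradient evaluations is of order $n^{-1/2}$. On a bounded domain, it is attained by averaging the iterates with $\gamma_n\propto n^{-1/2}$.

These prescriptions conflict. With square-summable stepsizes the standard error bound is of order $1/\Gamma_n$, where $\Gamma_n=\gamma_1+\dots+\gamma_n$. Hardy's inequality gives $\sum_n(\Gamma_n/n)^2\le4\sum_n\gamma_n^2$, so this bound is not even $\mathcal O(\sqrt{\log n/n})$. Both guarantees matter in learning. When the minimizer is not unique, as in an overparameterized model, the risk may converge while the learned predictor keeps changing. In infinite dimension, a small excess risk does not even imply a small distance to the set of minimizers.

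We study this conflict for composite problems

$$
\min_{x\in X}F(x):=f(x)+\varphi(x), \tag{1}
$$

where $f$ and $\varphi$ are convex. The gradient of $f$ is Hölder continuous with exponent $\nu\in[0,1]$ and constant $L$, and it is observed with variance at most $\sigma^2$. If a minimizer lies within distance $D$ of the starting point, the optimal dimension-free rate is

$$
\frac{LD^{1+\nu}}{n^{(1+3\nu)/2}}+\frac{\sigma D}{\sqrt n}. \tag{2}
$$

For $\nu=1$ and $\sigma=0$, this rate is known to be compatible with convergence of the iterates. To our knowledge, the other cases are open, unless extra information such as the optimal value is supplied. Can a sequence attain (2) and converge? If not, what is the best rate of a convergent method?

**From Small Stepsizes to Certified Moves.** Square-summable stepsizes limit the movement of a method whether or not it still needs to move. Our methods instead work inside balls of decreasing radii, and enlarge a ball only when the gradients give evidence that it is too small. This requires a computable error bound of the same order as (2), which we obtain from the accumulated differences of successive gradients. With noise, the evidence is examined at about $\log n$ time scales, and only finitely many false alarms can be tolerated. This produces a factor $\sqrt{\log\log n}$, and we show that no method avoids it.

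### 1.1 Related Work

The lower bounds behind (2) go back to Nemirovski and Yudin (1983). Lan (2012) attained the rate for smooth stochastic problems, and Nesterov (2015) attained it for exact gradients without knowing $\nu$ or $L$. On bounded domains, adaptive stepsizes also remove the need to know $\sigma$ (Kavis et al., 2019; Joulani et al., 2020; Rodomanov et al., 2024a,b). These results concern objective values.

Convergence of the iterates under square-summability is classical (Robbins and Siegmund, 1971; Alber et al., 1998). Sebbouh et al. (2021) combine it with almost sure rates arbitrarily close to $n^{-1/2}$. The stepsize of Polyak (1969) gives both convergence and the optimal nonsmooth rate, but needs exact function values and the optimal value. For exact Lipschitz gradients, Chambolle and Dossal (2015) proved weak convergence of a variant of the accelerated method. The original method was treated by Jang and Ryu (2025) and Boţ et al. (2025). Norm convergence is usually obtained from additional projections (Bauschke and Combettes, 2001) or vanishing Tikhonov regularization (Attouch et al., 2018).

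For non-accelerated adaptive methods with exact gradients, convergence of the iterates was proved under smoothness assumptions by Traoré and Pauwels (2021), Besançon and Le (2026), and Bojović et al. (2026).

Our proofs use the following existing techniques.

- The inner routine combines the averaging scheme of Cutkosky (2019) with optimistic updates (Rakhlin and Sridharan, 2013), as in Joulani et al. (2020).
- We bound the accumulated gradient differences directly by Hölder cocoercivity, as Bojović et al. (2026) do for a non-accelerated method.
- Certificates built from averaged gradients appear in Nemirovski et al. (2010). Chen et al. (2019) compare minima over concentric balls, and Feldman et al. (2020) localize with geometrically decreasing radii and budgets.
- The way our centers settle one after another resembles the finite-injury arguments of computability theory.
- The lower bound rests on the iterated-logarithm barrier for sequential tests found by Farrell (1964). We prove the version we need.

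### 1.2 Contributions

- We prove a lower bound for arbitrary methods. If the outputs converge with positive probability on a problem with several minimizers, then the worst-case error over linear perturbations of that problem cannot be $o(\sqrt{\log\log n/n})$. In particular, no method attaining (2) has convergent outputs on all noisy problems.

- We give a method that attains (2) for every $\nu\in[0,1]$, with only the noise term multiplied by $\sqrt{\log\log n}$. Its outputs converge in norm almost surely. Together with the lower bound, this determines the best rate of a convergent method up to an absolute constant.

- We give a second method for which all query points converge in norm almost surely. It has the same rate for every $\nu>0$, with a constant depending on $\nu$. For $\nu=0$, both terms carry the factor $\sqrt{\log\log n}$.

### 1.3 Organization of the Paper

Section 2 proves the lower bound. Section 3 describes the methods and states their guarantees, which are proved in Section 4. Two technical lemmas are proved in the Appendix.

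### 1.4 Notation

Throughout, $X$ is a separable real Hilbert space, and $B(c,r)$ is the closed ball with center $c$ and radius $r$. The class of proper, convex, lower semicontinuous functions on $X$ is $\Gamma_0(X)$. Such a function is weakly lower semicontinuous, so it attains its minimum on every closed ball that meets its domain. We write $a_+=\max\{a,0\}$ and use the convention $0^0=1$. The letter $C$ denotes an absolute constant whose value may change between occurrences.

A *method* chooses each query point as a measurable function of a random seed and the previous oracle answers. After $n$ answers it returns an *output* $x^n$, chosen in the same way.

## 2 A Lower Bound for Methods with Convergent Iterates

A method with a good worst-case rate must react to a small linear tilt of the objective. Noise imitates such a tilt at infinitely many time scales, and the method reacts each time.

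### 2.1 Construction of the Perturbed Problems

Let $f\colon X\to\mathbb R$ be convex and continuous, with a measurable selection $g(x)\in\partial f(x)$. Let $\varphi\in\Gamma_0(X)$ have bounded domain. Suppose that $F=f+\varphi$ has two distinct minimizers $x_-$ and $x_+$, and set

$$
\Delta:=\|x_+-x_-\|,\qquad e:=\frac{x_+-x_-}{\Delta}.
$$

Fix $\sigma>0$. For $\theta\in[-1,1]$, let $f_\theta:=f+\theta\langle e,\cdot\rangle$ and $F_\theta:=f_\theta+\varphi$. The oracle answers the $k$-th query, made at $x$, with

$$
g(x)+Y_k\,e,\qquad Y_1,Y_2,\dots\ \text{independent with law }\mathcal N(\theta,\sigma^2). \tag{3}
$$

This oracle is unbiased for $f_\theta$ and has variance $\sigma^2$. All the problems $F_\theta$ share the same domain and the same Hölder constants. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for the corresponding probability and expectation. The output $x^n$ is a function of the seed and of $Y_1,\dots,Y_n$, and this function does not depend on $\theta$.

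### 2.2 The Lower Bound

**Theorem 2.1 (Lower Bound).** *Let $\psi$ be positive and nondecreasing. Suppose that a method satisfies, for some $\bar n\ge1$,*

$$
(\forall\,n\ge\bar n)(\forall\,\theta\in[-1,1])\qquad \mathbb E_\theta[F_\theta(x^n)-\min F_\theta]\le\frac{\psi(n)}{\sqrt n}. \tag{4}
$$

*Let $\pi$ be the probability under $\mathbb P_0$ that $\langle e,x^n\rangle$ converges. Then*

$$
\liminf_{n\to\infty}\frac{\psi(n)}{\sqrt{\log\log n}}\ge\frac{\pi\sigma\Delta}{24}.
$$

*Proof.* We may assume $\pi>0$. Set $\delta:=\pi/8$ and $\alpha_n:=\langle e,x^n-x_-\rangle/\Delta$.

**Step 1.** If $(\alpha_n)$ converges, then either $\alpha_n\ge1/3$ eventually or $\alpha_n\le2/3$ eventually. Exchanging $x_-$ and $x_+$ if necessary, we may assume that the first event has $\mathbb P_0$-probability at least $\pi/2$. Hence there is $n_0\ge\bar n$ such that the stopping time

$$
T:=\inf\{n\ge n_0 \mid \alpha_n<1/3\}
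$$

satisfies $\mathbb P_0(T=+\infty)\ge3\delta$.

Fix $N\ge n_0$ and define

$$
b:=\frac{3\psi(N)}{\delta\sigma\Delta},\qquad R:=2+\lceil b^2(\delta^{-2}+\sigma^2)\rceil,\qquad J:=\left\lfloor\frac{\log(N/n_0)}{\log R}\right\rfloor .
$$

For $1\le i\le J$, let $n_i:=n_0R^i$ and $\theta_i:=b\sigma/\sqrt{n_i}$. Then $n_i\le N$ and $0<\theta_i\le1$.

**Step 2.** Since $x_-$ minimizes $F$,

$$
F_\theta(x^n)-\min F_\theta\ge F_\theta(x^n)-F_\theta(x_-)\ge\theta\Delta\alpha_n .
$$

Markov's inequality, applied to the nonnegative left-hand side, and (4) give

$$
\mathbb P_{\theta_i}(T>n_i)\le\mathbb P_{\theta_i}(\alpha_{n_i}\ge1/3)\le\frac{3\psi(N)}{\theta_i\Delta\sqrt{n_i}}=\delta .
$$

The Kullback–Leibler divergence between the laws of $(Y_1,\dots,Y_{n_{i-1}})$ under $\mathbb P_{\theta_i}$ and $\mathbb P_0$ equals $b^2/(2R)$. By Pinsker's inequality, their total variation distance is at most $b/(2\sqrt R)\le\delta$. Thus $\mathbb P_{\theta_i}(T>n_{i-1})\ge2\delta$, and the event $E_i:=\{n_{i-1}<T\le n_i\}$ satisfies $\mathbb P_{\theta_i}(E_i)\ge\delta$.

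**Step 3.** The event $E_i$ depends only on the seed and on $Y_1,\dots,Y_{n_i}$. Under $\mathbb P_0$, the likelihood ratio of these observations has second moment $\exp(n_i\theta_i^2/\sigma^2)=\exp(b^2)$. The Cauchy–Schwarz inequality yields $\delta^2\le\mathbb P_0(E_i)\exp(b^2)$. Since the events $E_i$ are disjoint,

$$
J\delta^2\le\exp(b^2). \tag{5}
$$

**Step 4.** Suppose that $b^2\le\gamma\log\log N$ for some $\gamma<1$ and arbitrarily large $N$. Along these values of $N$ we have $R=\mathcal O(\log\log N)$, so $J$ is at least of order $\log N/\log\log\log N$. The right-hand side of (5) is at most $(\log N)^\gamma$, a contradiction. Hence $\liminf_N b^2/\log\log N\ge1$, which is the claim. ∎

**Corollary 2.2 (Divergence of Optimal Methods).** *If (4) holds with $\psi(n)=o(\sqrt{\log\log n})$, then, on the problem $F$, the outputs almost surely fail to converge, even weakly.*

*Proof.* Theorem 2.1 forces $\pi=0$. ∎

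**Remark 2.3.**

(i) Every method with the guarantee (2) satisfies (4) with a constant $\psi$. This includes the accelerated method of Rodomanov et al. (2024b).

(ii) Take $X=\mathbb R$, $f=0$, and let $\varphi$ be the indicator function of $[-D,D]$. Almost sure convergence then requires $\liminf_n\psi(n)/\sqrt{\log\log n}\ge\sigma D/12$.

(iii) The proof is unchanged if the method observes the entire sample loss $f+Y_k\langle e,\cdot\rangle$. Further independent additive noise can be absorbed in the seed, so isotropic Gaussian noise in $\mathbb R^d$ is also covered.

## 3 The Algorithms and their Convergence

We return to problem (1), where the domain of $\varphi$ may now be unbounded.

**Assumption 3.1.** The function $f\colon X\to\mathbb R$ is convex and continuous, and $\varphi\in\Gamma_0(X)$. We are given $x^0\in\operatorname{dom}\varphi$ and $D>0$ such that $F$ has a minimizer $x^\star\in B(x^0,D)$. We set $F_\star:=\min F$.

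**Assumption 3.2.** A query at $x$ returns $\hat g(x,\zeta)$, where $\hat g$ is measurable and $\zeta$ is drawn independently from a fixed distribution at each query. For every $x\in X$,

$$
g(x):=\mathbb E[\hat g(x,\zeta)]\in\partial f(x),\qquad \mathbb E\|\hat g(x,\zeta)-g(x)\|^2\le\sigma^2 .
$$

**Assumption 3.3.** There are $\nu\in[0,1]$ and $L\ge0$ such that

$$
(\forall\,x,y\in X)\qquad\|g(x)-g(y)\|\le L\|x-y\|^\nu .
$$

The case $\nu=0$ covers nonsmooth Lipschitz functions. Apart from $x^0$ and $D$, the methods have one parameter $\varepsilon\ge0$. The next assumption is needed only for convergence of the iterates.

**Assumption 3.4.** One of the following holds.

(a) $\varepsilon\ge\sigma$.

(b) $\varepsilon>0$, and $\sup_x\mathbb E\|\hat g(x,\zeta)-g(x)\|^\kappa<+\infty$ for some $\kappa>2$.

Case (a) includes exact gradients with $\varepsilon=0$. Case (b) allows any positive $\varepsilon$, and requires no knowledge of $\sigma$, of $\kappa$, or of the moment bound.

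The basic routine performs $m$ accelerated steps inside a ball.

**Algorithm 3.5 (Run).** Let $c\in\operatorname{dom}\varphi$, $0<r\le\rho$, $m\ge1$ and $\lambda\ge1$. Set $A_k=k(k+1)/2$, $z^0=c$ and $w_0=0$, and let $g^0$ be an oracle answer at $c$. Iterate

$$
\begin{array}{l}
\text{for } k=1,\dots,m\\
\left\lfloor\begin{array}{l}
v^k\in\displaystyle\operatorname*{argmin}_{v\in B(c,r)}\Big\{\Big\langle\sum_{i=1}^{k-1}ig^i+kg^{k-1},v\Big\rangle+A_k\varphi(v)+\frac{w_{k-1}}{2\rho}\|v-c\|^2\Big\}\\[1ex]
z^k=(A_{k-1}z^{k-1}+kv^k)/A_k\\[1ex]
g^k,\ \tilde g^k\ \text{are two independent oracle answers at } z^k\\[1ex]
w_k=\big(w_{k-1}^2+k^2\|g^k-g^{k-1}\|^2\big)^{1/2}.
\end{array}\right.
\end{array}
$$

If the minimizer is not unique, take the one closest to $c$. With

$$
\bar g:=\frac1{A_m}\sum_{k=1}^mkg^k,\qquad s:=\Big(\sum_{k=1}^mk^2\big(\|g^k-\tilde g^k\|^2+\varepsilon^2\big)\Big)^{1/2},
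$$

the run returns $z^m$ together with

$$
h(a):=\min_{v\in B(c,a)}\{\langle\bar g,v\rangle+\varphi(v)\}\quad(a\ge0),\qquad
\tau:=\frac{\rho\,(6w_m+16s\sqrt\lambda)}{A_m}. \tag{6}
$$

The function $h$ is finite, convex and nonincreasing, and evaluating it requires no oracle calls. It measures how much the averaged linear model gains when the ball is enlarged. The number $\tau$ is the tolerance against which this gain is tested, and $\lambda$ sets the confidence of the test. The next routine enlarges the ball until the gain is insignificant.

**Algorithm 3.6 (Search).** Given $(c,\rho,m,\lambda)$, let $I=150$ and $r_i=i\rho/I$. For $i=1,\dots,I$, perform a new run with parameters $(c,r_i,\rho,m,\lambda)$, and stop as soon as the current run satisfies

$$
h(r_{i-1})-h(r_i)\le\tau . \tag{7}
$$

The search *succeeds* if (7) occurs, and *fails* otherwise. In both cases its result, denoted by $\mathsf{Search}(c,\rho,m,\lambda)$, is the point $z^m$ of the last run.

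Both methods maintain a ball $B(c_\ell,\rho_\ell)$ for each *level* $\ell=0,1,\dots$, where $\rho_\ell:=3^{-\ell}D$. Initially $c_\ell=x^0$ for every $\ell$. The methods proceed in *epochs* $j=0,1,\dots$, and epoch $j$ produces a point $y^j$. The output $x^n$ is the point produced by the last epoch completed within $n$ oracle calls, or $x^0$ if there is none.

The first method starts from a small ball and passes to a larger one only after a failure.

**Algorithm 3.7 (Outward Method).** At the start of epoch $j$, let $t_\ell$ be the number of searches made so far at level $\ell$, and set

$$
\lambda_\ell:=\log(t_\ell+3),\qquad\beta_\ell:=\Big(\frac{\lambda_\ell}{\log(j+3)}\Big)^{1/3},\qquad m_\ell:=\Big\lceil2^j\Big(\beta_\ell+\frac1{(\ell+1)^2}\Big)\Big\rceil .
$$

Let $\bar\ell$ be the largest integer with $\sum_{\ell=0}^{\bar\ell}\beta_\ell\le3$. Then

$$
\begin{array}{l}
\text{for } \ell=\bar\ell,\bar\ell-1,\dots,0\\
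\left\lfloor\begin{array}{l}
y=\mathsf{Search}(c_\ell,\rho_\ell,m_\ell,\lambda_\ell)\\[0.5ex]
\text{if the search succeeds or }\ell=0:\\
\qquad\text{set } y^j=y,\ \text{ set } c_k=y\text{ for all }k>\ell,\ \text{ and end the epoch.}
\end{array}\right.
\end{array}
$$

The second method visits the balls from the largest to the smallest, and moves a center only when it must.

**Algorithm 3.8 (Inward Method).** In epoch $j$, perform

$$
\begin{array}{l}
\text{for } \ell=0,\dots,j\\
\left\lfloor\begin{array}{l}
y^{j,\ell}=\mathsf{Search}\big(c_\ell,\rho_\ell,2^{j-\ell},\log(j-\ell+3)\big)\\[0.5ex]
\text{if }\|y^{j,\ell}-c_{\ell+1}\|>\rho_{\ell+1},\ \text{ set } c_{\ell+1}=y^{j,\ell},
\end{array}\right.
\end{array}
$$

and set $y^j=y^{j,j}$.

**Theorem 3.9 (Convergence of the Outputs).** *Let Assumptions 3.1–3.3 hold, and let $(x^n)$ be generated by Algorithm 3.8.*

(i) *There are absolute constants $C$ and $\bar n$ such that, for every $n\ge\bar n$,*

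$$
\mathbb E[F(x^n)-F_\star]\le C\,\frac{LD^{1+\nu}}{n^{(1+3\nu)/2}}+C(\sigma+\varepsilon)D\sqrt{\frac{\log\log n}{n}} . \tag{8}
$$

(ii) *Under Assumption 3.4, $(x^n)$ converges in norm to a minimizer of $F$ almost surely.*

**Theorem 3.10 (Convergence of the Whole Trajectory).** *Let Assumptions 3.1–3.3 hold, and let $(x^n)$ be generated by Algorithm 3.7.*

(i) *If $\nu>0$, then (8) holds with its first term multiplied by $C_\nu:=\sum_{\ell\ge0}3^{-\nu\ell}(\ell+1)^4$. If $\nu=0$, then, for every $n\ge\bar n$,*

$$
\mathbb E[F(x^n)-F_\star]\le C(L+\sigma+\varepsilon)D\sqrt{\frac{\log\log n}{n}} .
$$

(ii) *Under Assumption 3.4, almost surely, the outputs and the sequence of all query points converge in norm to the same minimizer of $F$.*

**Remark 3.11.**

(i) With $\varepsilon=\sigma$, the first term of (8) is that of (2), and the second matches Remark 2.3(ii). With $\varepsilon=\sigma=0$, the optimal deterministic rate is attained for all $\nu\in[0,1]$ simultaneously.

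(ii) The parameter $\varepsilon$ can be taken to be the distance between two preliminary oracle answers at $x^0$. Since then $\mathbb E[\varepsilon]\le\sqrt2\,\sigma$, conditioning on $\varepsilon$ gives the rates with $\sigma$ in place of $\sigma+\varepsilon$. Assumption 3.4 holds almost surely if the oracle is exact. It also holds if the moment bound in (b) is satisfied and the law of $\hat g(x^0,\zeta)$ has no atoms.

## 4 Convergence Analysis

Assumptions 3.1–3.3 are in force throughout this section. Statements about a single run or search are conditional on everything that precedes it. Its parameters, and any comparison point determined beforehand, are therefore treated as fixed. All centers and query points lie in $\operatorname{dom}\varphi$.

We write $D_f(x,y):=f(x)-f(y)-\langle g(y),x-y\rangle\ge0$. Within a run, we set

$$
\xi^k:=g^k-g(z^k),\qquad N(u):=\frac1{A_m}\sum_{k=1}^mk\langle\xi^k,u-v^k\rangle .
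$$

For fixed $u$, the summands are martingale differences. Since $\sum_{k\le m}k^2\le m^3$ and $A_m\ge m^2/2$,

$$
\mathbb E[N(u)]=0,\qquad\mathbb E|N(u)|\le\frac{2\sigma(\|u-c\|+\rho)}{\sqrt m}. \tag{9}
$$

The following two standard estimates are proved in the Appendix.

**Lemma 4.1.**

(i) *For all $x,y\in X$ and $a\ge0$, we have $D_f(x,y)\ge a\|g(x)-g(y)\|-La^{1+\nu}$.*

(ii) *Every run satisfies $\sum_{k=1}^mk\big(\langle g^k,v^k\rangle+\varphi(v^k)\big)\le A_mh(r)+6\rho w_m$.*

The next inequality allows comparison points outside the ball in which the run takes place.

**Lemma 4.2 (The Basic Inequality).** *For every run and every $u\in\operatorname{dom}\varphi$,*

$$
F(z^m)-F(u)+\frac1{A_m}\sum_{k=1}^mA_{k-1}D_f(z^{k-1},z^k)\le h(r)-h(\|u-c\|)+\frac{6\rho w_m}{A_m}+N(u). \tag{10}
$$

*Proof.* The definition of $D_f$ and the subgradient inequality at $z^k$ give

$$
\begin{aligned}
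A_kf(z^k)-A_{k-1}f(z^{k-1})-kf(u)+A_{k-1}D_f(z^{k-1},z^k)
&\le\langle g(z^k),A_{k-1}(z^k-z^{k-1})+k(z^k-u)\rangle\\
&=k\langle g^k,v^k-u\rangle+k\langle\xi^k,u-v^k\rangle .
\end{aligned}
$$

Sum over $k$ and use $A_m\varphi(z^m)\le\sum_kk\varphi(v^k)$. The left-hand side of (10) is then at most

$$
\frac1{A_m}\sum_{k=1}^mk\big(\langle g^k,v^k\rangle+\varphi(v^k)\big)-\big(\langle\bar g,u\rangle+\varphi(u)\big)+N(u).
$$

It remains to apply Lemma 4.1(ii) and the inequality $\langle\bar g,u\rangle+\varphi(u)\ge h(\|u-c\|)$. ∎

The test (7) is useful only if $\tau$ is as small as the optimal error, so we need a bound on $w_m$ itself. Define

$$
\mathcal E(\rho,m,\lambda):=\frac{L\rho^\nu}{m^{(1+3\nu)/2}}+(\sigma+\varepsilon)\sqrt{\frac\lambda m}.
$$

**Proposition 4.3 (Size of the Tolerance).** *Every run satisfies*

$$
\mathbb E[w_m]\le98L\rho^\nu m^{3(1-\nu)/2}+4\sigma m^{3/2}\qquad\text{and}\qquad\mathbb E[\tau]\le C\rho\,\mathcal E(\rho,m,\lambda).
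$$

*Proof.* Let $u$ minimize $F$ on $B(c,r)$. Then $F(z^m)\ge F(u)$ and $h(\|u-c\|)\ge h(r)$. Since $A_{k-1}\ge k^2/4$ for $k\ge2$, inequality (10) yields

$$
\sum_{k=2}^mk^2D_f(z^{k-1},z^k)\le24\rho w_m+4A_mN(u). \tag{11}
$$

Set $d_k:=\|g(z^k)-g(z^{k-1})\|$ and $W:=(\sum_{k=2}^mk^2d_k^2)^{1/2}$. If $W>0$, Hölder's inequality gives

$$
\sum_{k=2}^mk^2(d_k/W)^{1+\nu}\le\Big(\sum_{k=2}^mk^2\Big)^{(1-\nu)/2}\le m^{3(1-\nu)/2}.
$$

Applying Lemma 4.1(i) to the $k$-th term with $a=48\rho d_k/W$, we obtain

$$
\sum_{k=2}^mk^2D_f(z^{k-1},z^k)\ge48\rho W-L(48\rho)^{1+\nu}m^{3(1-\nu)/2}.
$$

This also holds when $W=0$. Combining it with (11),

$$
W\le\frac{w_m}2+48L\rho^\nu m^{3(1-\nu)/2}+\frac{A_mN(u)}{12\rho}.
$$

Let $\Xi:=(\sum_{k=1}^mk^2\|\xi^k-\xi^{k-1}\|^2)^{1/2}$. The triangle inequality gives $w_m\le W+d_1+\Xi$, and $d_1\le L\rho^\nu$. Hence

$$
w_m\le98L\rho^\nu m^{3(1-\nu)/2}+2\,\Xi+\frac{A_mN(u)}{6\rho}.
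$$

The first claim follows from (9) and $\mathbb E[\Xi^2]\le4\sigma^2m^3$. The second follows from the first, together with $\mathbb E[s^2]\le(2\sigma^2+\varepsilon^2)m^3$, $A_m\ge m^2/2$ and $\lambda\ge1$. ∎

A search always returns an accurate solution within its own ball. When it succeeds, the result is also accurate relative to points far outside that ball.

**Proposition 4.4 (Accuracy of a Search).** *Let $y=\mathsf{Search}(c,\rho,m,\lambda)$ and $u\in\operatorname{dom}\varphi$.*

(i) *If $R\ge\max\{\rho,\|u-c\|\}$, then $\mathbb E[(F(y)-F(u))_+\mathbf 1_{\mathrm{success}}]\le CR\,\mathcal E(\rho,m,\lambda)$.*

(ii) *If $\|u-c\|\le\rho$, then $\mathbb E[(F(y)-F(u))_+]\le C\rho\,\mathcal E(\rho,m,\lambda)$.*

*Proof.* Suppose that the $i$-th run satisfies (7). Since $h$ is convex and nonincreasing,

$$
h(r_i)-h(\|u-c\|)\le h(r_i)-h(R)\le\frac{R-r_i}{\rho/I}\,\tau .
$$

As $6\rho w_m/A_m\le\tau$ and $r_i\ge\rho/I$, inequality (10) gives

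$$
F(y)-F(u)\le\frac{IR}{\rho}\,\tau+|N(u)|. \tag{12}
$$

In case (ii), take $R=\rho$. Then (12) also holds after a failure, because the last run has $r=\rho$, so that $h(r)\le h(\|u-c\|)$.

In both cases, bound the right-hand side of (12) by its sum over all the runs performed. There are at most $I$ of them, and whether a run is performed is decided before it starts. The claims follow from Proposition 4.3 and (9). ∎

### 4.1 Convergence rates

Set

$$
a_j:=LD^{1+\nu}2^{-j(1+3\nu)/2},\qquad b_j:=D\sqrt{2^{-j}\log(j+3)} .
$$

*Proof of Theorem 3.9(i).* Put $y^{j,-1}:=x^\star$. When the search at level $\ell$ of epoch $j$ starts, we have $y^{j,\ell-1}\in B(c_\ell,\rho_\ell)$. This follows from Assumption 3.1 for $\ell=0$, and from the update of the centers for $\ell\ge1$. Proposition 4.4(ii) with $u=y^{j,\ell-1}$ gives

$$
\mathbb E\big[(F(y^{j,\ell})-F(y^{j,\ell-1}))_+\big]\le C\rho_\ell\,\mathcal E\big(\rho_\ell,2^{j-\ell},\log(j+3)\big)\le C2^{-\ell}\big(a_j+(\sigma+\varepsilon)b_j\big).
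$$

The last step uses $3^{-(1+\mu)}2^{(1+3\mu)/2}\le1/2$ for $\mu\in[0,1]$, with $\mu=\nu$ and with $\mu=0$. Summing over $\ell$,

$$
\mathbb E[F(y^j)-F_\star]\le C\big(a_j+(\sigma+\varepsilon)b_j\big). \tag{13}
$$

A search with parameter $m$ makes at most $3Im$ oracle calls, so epoch $j$ makes at most $C2^j$. Hence there is an absolute constant $C_0$ such that epochs $0,\dots,j$ are completed within $C_02^j$ calls. Let $n\ge\bar n:=\max\{C_0,16\}$ and $j_n:=\lfloor\log_2(n/C_0)\rfloor$. Then $x^n=y^j$ for some random $j\ge j_n$, and therefore

$$
\mathbb E[F(x^n)-F_\star]\le\sum_{j\ge j_n}\mathbb E[F(y^j)-F_\star]. \tag{14}
$$

The sequences $(a_j)$ and $(b_j)$ decrease geometrically, and $\log(j_n+3)\le C\log\log n$. Thus (13) and (14) imply (8). ∎

*Proof of Theorem 3.10(i).* At all times, $\|c_{\ell+1}-c_\ell\|\le\rho_\ell$ for every $\ell$. Indeed, an epoch ending at level $\ell$ places all deeper centers at one point of $B(c_\ell,\rho_\ell)$ and leaves the others unchanged. Consequently,

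$$
(\forall\,k\ge\ell)\qquad B(c_k,\rho_k)\subset B\big(c_\ell,\tfrac32\rho_\ell\big). \tag{15}
$$

Since $c_0=x^0$, it follows that $\|x^\star-c_\ell\|\le3D$ for every $\ell$.

Condition on the start of epoch $j$. The point $y^j$ results either from a successful search or from a search at level $0$. Apply Proposition 4.4 with $u=x^\star$, using (i) with $R=3D$ for $\ell\ge1$ and (ii) for $\ell=0$. The conditional expectation of $F(y^j)-F_\star$ is then at most

$$
CD\sum_{\ell=0}^{\bar\ell}\mathcal E(\rho_\ell,m_\ell,\lambda_\ell).
$$

Since $\lambda_\ell=\beta_\ell^3\log(j+3)$ and $m_\ell\ge2^j\beta_\ell$,

$$
D\sum_{\ell=0}^{\bar\ell}\sqrt{\frac{\lambda_\ell}{m_\ell}}\le b_j\sum_{\ell=0}^{\bar\ell}\beta_\ell\le3b_j. \tag{16}
$$

If $\nu>0$, the inequality $m_\ell\ge2^j/(\ell+1)^2$ gives

$$
D\sum_{\ell=0}^{\bar\ell}\frac{L\rho_\ell^\nu}{m_\ell^{(1+3\nu)/2}}\le a_j\sum_{\ell\ge0}3^{-\nu\ell}(\ell+1)^{1+3\nu}\le C_\nu a_j .
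$$

If $\nu=0$, the left-hand side is at most $3Lb_j$, by (16) and $\lambda_\ell\ge1$. So (13) holds with $a_j$ replaced by $C_\nu a_j$ or by $Lb_j$, respectively.

Finally, $\beta_\ell\ge(\log(j+3))^{-1/3}$, so $\bar\ell+1\le3(\log(j+3))^{1/3}$. It follows that

$$
\sum_{\ell=0}^{\bar\ell}m_\ell\le5\cdot2^j+\bar\ell+1\le C2^j .
$$

Epoch $j$ thus makes at most $C2^j$ calls, and we conclude as in (14). ∎

For both methods, the bounds on $\mathbb E[F(y^j)-F_\star]$ are summable in $j$. Therefore

$$
F(y^j)\to F_\star\qquad\text{almost surely.} \tag{17}
$$

### 4.2 Convergence of the iterates

From now on Assumption 3.4 also holds. We first show that the second part of $\tau$ dominates the noise with high probability. The proof is in the Appendix.

**Lemma 4.5.** *There are $K,\gamma>0$, depending only on the oracle and on $\varepsilon$, such that every run and every fixed $u\in B(c,\rho)$ satisfy*

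$$
\mathbb P\big(A_mN(u)>16\rho s\sqrt\lambda\big)\le K\big(\exp(-2\lambda)+m^{-\gamma}\big).
$$

The minimizers of $F$ on $B(c,\rho)$ form a nonempty closed convex set. Let $p(c,\rho)$ be the projection of $c$ onto this set. We call a search *regular* if each of its runs satisfies

$$
A_mN(p(c,\rho))\le16\rho s\sqrt\lambda .
$$

A regular search goes only slightly farther from its center than is necessary.

**Lemma 4.6.** *Let $y$ be the result of a regular search, and let $d:=\|p(c,\rho)-c\|$. Then $\|y-c\|\le d+2\rho/I$. If $d\le\rho/2$, the search succeeds.*

*Proof.* Let $i:=\lceil Id/\rho\rceil+1$, so that $r_{i-1}\ge d$ and $r_i\le d+2\rho/I$. If $i>I$, then $\|y-c\|\le\rho<r_i$. Suppose that $i\le I$, which is the case when $d\le\rho/2$. If the $i$-th run is performed, then (10) with $u=p(c,\rho)$ and regularity give

$$
0\le F(z^m)-F(u)\le h(r_i)-h(d)+\tau\le h(r_i)-h(r_{i-1})+\tau .
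$$

This is (7). The search therefore succeeds at run $i$ or earlier, and $\|y-c\|\le r_i$. ∎

Repeated searches from a fixed center need not converge, but their results eventually stay in a much smaller ball.

**Proposition 4.7 (Stability of a Level).** *For either method, the following statements hold almost surely at every level $\ell$.*

(i) *Only finitely many searches at level $\ell$ are irregular.*

(ii) *Suppose that level $\ell$ is searched infinitely often and that $c_\ell$ is eventually equal to a point $c$. Then all but finitely many results of these searches lie in $B(p(c,\rho_\ell),\rho_\ell/6)$.*

*Proof.* Fix $\ell$ and write $\rho=\rho_\ell$. Number the searches at this level by $t=0,1,\dots$. In both methods, search number $t$, if it takes place, has $\lambda=\log(t+3)$ and $m\ge2^t/(\ell+1)^2$. By Lemma 4.5, the probability that it takes place and is irregular is at most

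$$
IK\big((t+3)^{-2}+(\ell+1)^{2\gamma}2^{-\gamma t}\big).
$$

This is summable in $t$, so the Borel–Cantelli lemma gives (i).

Let $y_t$ be the result of search $t$. Let $\delta_t\ge0$ be the difference between $F(y_t)$ and the minimum of $F$ on the ball being searched, with $\delta_t=0$ if the search does not take place. Proposition 4.4(ii) gives $\sum_t\mathbb E[\delta_t]<+\infty$, so $\delta_t\to0$ almost surely.

Now consider the situation in (ii), and write $p=p(c,\rho)$. By weak lower semicontinuity, every weak sequential cluster point $y$ of $(y_t)$ minimizes $F$ on $B(c,\rho)$. Since $p$ is the projection of $c$ onto the set of such minimizers, $\langle y-p,p-c\rangle\ge0$. The sequence $(y_t)$ is bounded, and hence

$$
\liminf_{t\to\infty}\langle y_t-p,p-c\rangle\ge0 .
$$

For large $t$, both $y_t$ and $p$ lie in $B(c,\rho)$ and the search is regular. Lemma 4.6 then gives $\|y_t-c\|^2-\|p-c\|^2\le4\rho^2/I$. From the identity

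$$
\|y_t-p\|^2=\|y_t-c\|^2-\|p-c\|^2-2\langle y_t-p,p-c\rangle
$$

we conclude that $\limsup_t\|y_t-p\|^2\le4\rho^2/150<\rho^2/36$. ∎

In the remaining proofs we work on the event of probability one on which (17) and Proposition 4.7 hold.

*Proof of Theorem 3.9(ii).* We show by induction that every center is eventually constant. The center $c_0$ never moves. Suppose that $c_\ell$ is eventually constant. By Proposition 4.7(ii), from some epoch on, the points $y^{j,\ell}$ are within distance $\rho_\ell/3=\rho_{\ell+1}$ of one another. If $c_{\ell+1}$ moves after that epoch, it becomes one of these points and never moves again. Thus $c_{\ell+1}$ is eventually constant.

The points $y^{j,k-1}$ and $y^{j,k}$ lie in a common ball of radius $\rho_k$. So, for each $\ell$ and all large $j$,

$$
\|y^j-c_\ell\|\le\rho_\ell+2\sum_{k>\ell}\rho_k=2\rho_\ell ,
$$

where $c_\ell$ has its final value. Since $\rho_\ell\to0$, the sequence $(y^j)$ is Cauchy. Its limit minimizes $F$, by (17) and lower semicontinuity. The outputs $(x^n)$ have the same limit. ∎

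*Proof of Theorem 3.10(ii).*

**Step 1.** We claim that each level is searched only finitely often. Suppose not, and let $\ell$ be the smallest level searched infinitely often. From some epoch on, no level $k<\ell$ is searched. Then $c_\ell$ equals a fixed point $c$, and every search at level $\ell$ ends its epoch.

The results of these searches form a subsequence of $(y^j)$ contained in $B(c,\rho_\ell)$. By (17), the minimum of $F$ on this ball is $F_\star$. Hence $p:=p(c,\rho_\ell)$ is a global minimizer.

Eventually, $c_{\ell+1}$ is the result of the latest search at level $\ell$. By Proposition 4.7(ii), in all late epochs,

$$
\|c_{\ell+1}-p\|\le\rho_\ell/6=\rho_{\ell+1}/2 .
$$

Thus $p$ minimizes $F$ on $B(c_{\ell+1},\rho_{\ell+1})$, and the minimizer closest to $c_{\ell+1}$ is within distance $\rho_{\ell+1}/2$ of it. By Lemma 4.6, every late regular search at level $\ell+1$ succeeds.

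**Step 2.** The counters $t_k$ with $k<\ell$ are bounded, so $\sum_{k<\ell}\beta_k\to0$ as $j\to\infty$. Moreover, $\beta_\ell\le1$ and $\beta_{\ell+1}\le1$, because a level is searched at most once per epoch. Hence $\bar\ell\ge\ell+1$ in all late epochs.

Each late search at level $\ell$ is therefore preceded, in its epoch, by a failed search at level $\ell+1$. By Step 1, infinitely many searches at level $\ell+1$ are irregular. This contradicts Proposition 4.7(i) and proves the claim.

**Step 3.** Fix any $\ell$. By the claim, from some epoch on only levels $k\ge\ell$ are searched, so $c_\ell$ is constant. By (15), all later query points lie in the fixed ball $B(c_\ell,\frac32\rho_\ell)$. Since $\ell$ is arbitrary, the query points form a Cauchy sequence. The points $y^j$ are a subsequence of it, so the outputs have the same limit. This limit minimizes $F$, by (17) and lower semicontinuity. ∎

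## 5 Conclusions

We determined the best worst-case rate that is compatible with convergence of the outputs in composite convex optimization. With exact gradients, it is the usual optimal rate at every level of Hölder smoothness. With noisy gradients, the statistical term must be multiplied by $\sqrt{\log\log n}$, and this factor suffices for almost sure convergence in norm. For $\nu>0$, the same rates are compatible with convergence of every point at which the gradient is evaluated. The methods are designed to establish these bounds: their absolute constants are large, and we make no claim about practical performance.

**Future work.** For $\nu=0$ and exact gradients, we obtain the optimal rate with convergent outputs, but do not prove it with convergent query points. When no bound on $\sigma$ is available, our proof of convergence uses a moment of order larger than two, and we do not know whether this is necessary. It also remains to remove the knowledge of $D$ and to find a single-loop method with the same guarantees.

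## Appendix A. Missing proofs of Section 4

### Proof of Lemma 4.1

(i) The claim is trivial if $g(x)=g(y)$. Otherwise, let $e$ be the unit vector along $g(x)-g(y)$, and set $x':=x-ae$. Then

$$
0\le D_f(x',y)=D_f(x,y)+D_f(x',x)-a\|g(x)-g(y)\| .
$$

Moreover, $D_f(x',x)\le\langle g(x')-g(x),x'-x\rangle\le La^{1+\nu}$, which gives the claim.

(ii) On $Q:=B(c,r)\cap\operatorname{dom}\varphi$, define $\Theta_0:=0$ and

$$
\Theta_k(v):=\sum_{i=1}^ki\big(\langle g^i,v\rangle+\varphi(v)\big)+\frac{w_k}{2\rho}\|v-c\|^2 .
$$

The point $v^k$ minimizes $\Theta_{k-1}+k(\langle g^{k-1},\cdot\rangle+\varphi)$ on $Q$. This function is strongly convex with modulus $w_{k-1}/\rho$, possibly zero. Since $w_k\ge w_{k-1}$, every $v\in Q$ satisfies

$$
\Theta_k(v)\ge\Theta_{k-1}(v^k)+k\big(\langle g^k,v^k\rangle+\varphi(v^k)\big)+k\langle g^k-g^{k-1},v-v^k\rangle+\frac{w_{k-1}}{2\rho}\|v-v^k\|^2 .
$$

Write $d:=k\|g^k-g^{k-1}\|$ and $w:=w_{k-1}$. If $d=0$, the sum of the last two terms is nonnegative. If $d>0$, Young's inequality and $\|v-v^k\|\le2\rho$ show that this sum is at least $-\rho\min\{d^2/(2w),2d\}$, where $d^2/0=+\infty$. Considering the cases $d\le4w$ and $d>4w$ separately,

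$$
\min\Big\{\frac{d^2}{2w},2d\Big\}\le\frac{5d^2}{2(w+d)}\le\frac{5d^2}{w_k+w_{k-1}}=5(w_k-w_{k-1}).
$$

Therefore

$$
\inf_Q\Theta_k\ge\inf_Q\Theta_{k-1}+k\big(\langle g^k,v^k\rangle+\varphi(v^k)\big)-5\rho(w_k-w_{k-1}).
$$

Summing over $k$ and using $\inf_Q\Theta_m\le A_mh(r)+\rho w_m/2$ completes the proof. ∎

### Proof of Lemma 4.5

We use two published inequalities for a real martingale difference sequence $(Y_k)$ adapted to a filtration $(\mathcal F_k)$.

**Fact A.1** (Bercu and Touati, 2008, Theorem 2.1). *If the $Y_k$ are square integrable, then for all $x,y>0$,*

$$
\mathbb P\Big(\sum_{k=1}^mY_k\ge x,\ \ \sum_{k=1}^m\big(Y_k^2+\mathbb E[Y_k^2\mid\mathcal F_{k-1}]\big)\le y\Big)\le2\exp\Big(-\frac{x^2}{2y}\Big).
$$

**Fact A.2** (von Bahr and Esseen, 1965). *For $q\in[1,2]$, we have $\mathbb E|\sum_{k=1}^mY_k|^q\le2\sum_{k=1}^m\mathbb E|Y_k|^q$.*

If $\sigma=0$, then $N(u)=0$ almost surely and there is nothing to prove. Otherwise, Assumption 3.4 gives $\varepsilon>0$. Let $\mathcal F_k$ be generated by the answers up to step $k$, and set

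$$
\tilde\xi^k:=\tilde g^k-g(z^k),\qquad\sigma_k^2:=\mathbb E[\|\xi^k\|^2\mid\mathcal F_{k-1}],
$$

$$
U_0:=\varepsilon^2\sum_{k=1}^mk^2,\qquad U:=U_0+\sum_{k=1}^mk^2\big(\|\xi^k\|^2+\sigma_k^2\big).
$$

**Step 1.** We bound $A_mN(u)$ in terms of $U$. Let $Y_k:=k\langle\xi^k,u-v^k\rangle$, so that $A_mN(u)=\sum_kY_k$. Since $\|u-v^k\|\le2\rho$, the second sum in Fact A.1 is at most $4\rho^2U$. For $i\ge0$, consider the event

$$
G_i:=\big\{A_mN(u)>8\rho\sqrt{\lambda U},\ \ 2^iU_0\le U<2^{i+1}U_0\big\}.
$$

Fact A.1, with $x=8\rho\sqrt{\lambda2^iU_0}$ and $y=8\rho^22^iU_0$, gives $\mathbb P(G_i)\le2\exp(-4\lambda)$. Markov's inequality gives $\mathbb P(G_i)\le(1+2\sigma^2/\varepsilon^2)2^{-i}$. Taking the geometric mean of the two bounds and summing over $i$,

$$
\mathbb P\big(A_mN(u)>8\rho\sqrt{\lambda U}\big)\le K_1\exp(-2\lambda), \tag{18}
$$

where $K_1$ depends only on $\sigma/\varepsilon$.

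**Step 2.** We compare $U$ with the observed quantity $s^2$. Define

$$
Z_k:=\begin{cases}2\langle\xi^k,\tilde\xi^k\rangle&\text{under Assumption 3.4(a)},\\[0.5ex] \|\xi^k\|^2+\sigma_k^2-\|\xi^k-\tilde\xi^k\|^2&\text{under Assumption 3.4(b)}.\end{cases}
$$

Given $\mathcal F_{k-1}$, the vectors $\xi^k$ and $\tilde\xi^k$ are independent, identically distributed and centered. Hence $(Z_k)$ is a martingale difference sequence in both cases. Its moments of order $q$ are bounded by a constant depending only on the oracle, with $q=2$ in case (a) and $q=\min\{\kappa/2,2\}>1$ in case (b).

In case (a), we have $\|\xi^k\|^2\le\|\xi^k-\tilde\xi^k\|^2+Z_k$ and $\sigma_k^2\le\varepsilon^2$. In case (b), we have $U=s^2+\sum_kk^2Z_k$. So in both cases

$$
U\le2s^2+\sum_{k=1}^mk^2Z_k .
$$

Since $U_0\ge\varepsilon^2m^3/3$, Fact A.2 and Markov's inequality give

$$
\mathbb P\Big(\sum_{k=1}^mk^2Z_k>U_0\Big)\le K_2\,\frac{m^{2q+1}}{m^{3q}}=K_2\,m^{1-q},
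$$

where $K_2$ depends only on the oracle and on $\varepsilon$. Outside this event, $U\le2s^2+U_0\le3s^2$, so $8\rho\sqrt{\lambda U}\le16\rho s\sqrt\lambda$. Together with (18), this proves the lemma with $\gamma=q-1$. ∎
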